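\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\p}[1]{\left(#1\right)}
\newcommand{\pp}[1]{\left[#1\right]}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\dtv}{d_{\s{TV}}}
\newcommand{\TV}{\dtv(\P_{\calH_0},\P_{\calH_1})}

\title{Inhomogeneous Submatrix Detection, One Block at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

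\begin{abstract}
We give a short proof of the information-theoretic lower bound of Oren-Loberman, Jerbi, Bendory and Huleihel for detecting $m$ disjoint inhomogeneous submatrices in a noise matrix. The original argument estimates the second moment of the full likelihood ratio, which involves $m^2$ dependent overlaps. We plant the submatrices one at a time and apply the triangle inequality, so that only the overlap of a single pair of blocks has to be estimated. The proof is elementary and covers the entire parameter range of the theorem, for arbitrary and for consecutive placements. It also gives non-asymptotic bounds under weaker conditions on the templates.
\end{abstract}

\section{Introduction}

This paper concerns the limits of testing whether an $n\times n$ matrix of independent standard normal entries has been altered on $m$ disjoint $k\times k$ blocks. Each block carries its own template, which prescribes a mean or a variance for each of its entries. The templates are known, and the locations are random. The rows and columns of a block are either arbitrary, as in biclustering, or consecutive, as in particle picking for cryo-electron microscopy.

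The case of one homogeneous block is well understood. Butucea and Ingster \cite{BI13} found the detection boundary, and Ma and Wu \cite{MW15} studied computational barriers; see \cite{KC26,GM26} for recent refinements. Dadon, Huleihel and Bendory \cite{DHB24} treated several homogeneous blocks under both types of placement.

The work closest to ours is that of Oren-Loberman, Jerbi, Bendory and Huleihel \cite{OJBH26}, who introduced the template model. Their upper bounds follow from tail estimates for global and scan statistics, and we do not revisit them. Their main theorem is the lower bound \cite[Theorem~3]{OJBH26}. Its proof writes the second moment of the likelihood ratio in terms of the $m^2$ overlaps between two independent configurations. It then uses a conditional H\"older inequality, an exchangeability lemma, a log-convex interpolation lemma, negative association, and a comparison of hypergeometric and binomial variables. More recently, Zheng and Wang \cite[Lemma~2]{ZW26} controlled a similar table of overlaps through joint factorial moments. Their problem is minimax, so they may choose the prior: their blocks have constant magnitudes and, in the basic construction, share no row or column. The theorem of \cite{OJBH26} concerns general templates under a prescribed prior, in which blocks may share rows or columns.

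Our proof never forms the table of overlaps. We pass from the null to the alternative in $m$ steps. Each step plants one template while the locations of all the other blocks are revealed. Under the hypothesis of the theorem, which has a small parameter $\delta$, a step costs $O(\delta/m^2)$ in chi-square divergence, and hence $O(\sqrt\delta/m)$ in total variation. The $m$ steps together cost $O(\sqrt\delta)$. The disjointness constraint enters only through a count of the positions left for one block. None of the five tools listed above is needed, and two of them are problematic in this model (Remark~\ref{rmk:original}).

The individual ingredients are familiar. Planting one block at a time is a hybrid argument, as in \cite{GM84}. The two-copy formula for a second moment is the method of Ingster and Suslina \cite{IS03}. The entrywise Cauchy--Schwarz step and the successive integration over rows and columns also appear in \cite{OJBH26}. Lemma~\ref{lem:spread} is a spread condition in the sense of \cite{Tal10,FKNP21}, and we prove it by counting common neighborhoods, as in \cite{KST54,FS11}. We apply it by comparing nonnegative expansions term by term, a standard device that is also used in \cite{ZW26}. No result of these papers is assumed below.

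\paragraph{Notation.}
Let $[k]\triangleq\{1,\dots,k\}$. If $\P$ has density $L$ with respect to $\mathbb{Q}$, then $\dtv(\P,\mathbb{Q})=\frac12\E_{\mathbb{Q}}|L-1|$ and $\chi^2(\P\Vert\mathbb{Q})=\E_{\mathbb{Q}}[L^2]-1$. Thus $\dtv\le\frac12\sqrt{\chi^2}$ by Cauchy--Schwarz. The letter $C$ stands for an absolute constant. Limits are taken as $n\to\infty$, and $m$, $k$ and the templates may vary with $n$.

\section{Problem Formulation}\label{sec:model}

We recall the model of \cite{OJBH26}.

\paragraph{Blocks, placements, and indexing.}
Fix positive integers $m,k,n$ with $mk\le n$. A block is a set $\s B=\s S\times\s T$, where $\s S$ and $\s T$ are $k$-element subsets of $[n]$. The family $\calB$ of allowed blocks is one of the following three. For \emph{non-consecutive} placements it contains every block. For \emph{standard consecutive} placements $\s S$ and $\s T$ must be intervals, and for \emph{circular consecutive} placements they must be intervals modulo $n$. The bijection $\varphi_{\s B}:\s B\to[k]^2$ sends $(i,j)$ to the pair formed by the rank of $i$ in $\s S$ and the rank of $j$ in $\s T$.

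\paragraph{Finite-template submatrix detection model.}
Let $\calQ$ be the noise distribution. For $\ell\in[m]$, the $\ell$th template is an array of distributions $(\calP_{\ell,u})_{u\in[k]^2}$ with
\begin{align}
    \chi^2_{\ell,u}\triangleq\chi^2(\calP_{\ell,u}\Vert\calQ)<\infty .
\end{align}
Under $\calH_0$, the $n\times n$ matrix $\s X$ has i.i.d.\ entries with law $\calQ$. Under $\calH_1$, we draw $(\s B_1,\dots,\s B_m)$ uniformly among the $m$-tuples of pairwise disjoint blocks in $\calB$. This is the same as drawing a uniform unordered collection and labeling it uniformly. Given the blocks, the entries are independent, and $\s X_{ij}$ has law $\calP_{\ell,\varphi_{\s B_\ell}(i,j)}$ if $(i,j)\in\s B_\ell$ and law $\calQ$ if $(i,j)$ lies in no block.

In \cite{OJBH26}, $\calQ=\calN(0,1)$. The \emph{mean-shift} model has $\calP_{\ell,u}=\calN(\vartheta_{\ell,u},1)$. The \emph{variance-shift} model has $\calP_{\ell,u}=\calN(0,1+\vartheta_{\ell,u})$, where $0\le\vartheta_{\ell,u}\le\vartheta_0$ for a fixed $\vartheta_0<1$. Our two theorems do not use Gaussianity.

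\paragraph{Goal.}
Write $\P_{\calH_0}$ and $\P_{\calH_1}$ for the two laws of $\s X$. The smallest possible sum of the two error probabilities of a test is $1-\TV$. We therefore seek conditions under which this distance tends to zero.

\section{Main Results}

\subsection{Lower bounds}

The conditions in \cite{OJBH26} are expressed through
\begin{align}\label{eq:Theta}
    \Theta^\star\triangleq\max_{\ell\in[m]}\frac{1}{m^2k^2}
    \log\Bigg(\frac1{k^2}\sum_{u\in[k]^2}\exp\p{m^2k^2\chi^2_{\ell,u}}\Bigg).
\end{align}

\begin{theorem}[Information-theoretic lower bounds]\label{thm:main}
Let $\delta>0$, and suppose that one of the following holds.
\begin{enumerate}
    \item The placements are non-consecutive, and
    \begin{align}\label{eq:cond_non}
        \Theta^\star\le\min\p{\frac1k,\ \frac{n^2\log(1+\delta)}{2m^2k^4}}.
    \end{align}
    \item The placements are circular or standard consecutive, and
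    \begin{align}\label{eq:cond_con}
        \Theta^\star\le\frac1{k^2}\log\p{1+\frac{n^2\log(1+\delta)}{4k^2m^2}}.
    \end{align}
\end{enumerate}
Then $\TV\le C\sqrt\delta$. In particular, if $\delta=\delta_n\to0$, then $\TV=o(1)$.
\end{theorem}

This contains \cite[Theorem~3]{OJBH26}, where the circular case is stated for $k\le n/2$. It also contains \cite[Corollary~4]{OJBH26}, where the standard consecutive case is stated for $mk=o(n)$. What our argument proves directly is a bound in terms of the total divergence of each template,
\begin{align}
    W_\ell\triangleq\sum_{u\in[k]^2}\chi^2_{\ell,u}.
\end{align}

\begin{theorem}[Total variation bounds]\label{thm:tv}
In the model of Section~\ref{sec:model}:
\begin{enumerate}
    \item For non-consecutive placements, if every row and every column of each array $(\chi^2_{\ell,u})_{u\in[k]^2}$ has sum at most $2$, then
    \begin{align}\label{eq:tv_non}
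        \TV\le\frac{Ck}{n}\sum_{\ell=1}^m\sqrt{W_\ell}.
    \end{align}
    \item For circular or standard consecutive placements,
    \begin{align}\label{eq:tv_con}
        \TV\le\frac{7k}{2n}\sum_{\ell=1}^m\sqrt{e^{W_\ell}-1}.
    \end{align}
\end{enumerate}
\end{theorem}

\begin{rmk}
The linear growth in $m$ cannot be improved. If all planted means equal $\lambda\in(0,k^{-1/2}]$, then $\chi^2_{\ell,u}=e^{\lambda^2}-1\le2\lambda^2$, and \eqref{eq:tv_non} gives $\TV=O(mk^2\lambda/n)$. The sum of all entries has law $\calN(0,n^2)$ under $\calH_0$ and $\calN(mk^2\lambda,n^2)$ under $\calH_1$, so the distance is also at least of order $\min(1,mk^2\lambda/n)$.
\end{rmk}

\begin{rmk}\label{rmk:original}
Our proof bypasses two steps of \cite{OJBH26} that need repair. Lemma~2 there asserts that, given the overlap sizes, all entries of a block are equally likely to lie in an overlap. For circular placements with $m=1$, $k=3$ and $n\ge6$, however, an overlap of size one is always a corner. Also, the $m^2$ overlap sizes need not be negatively associated. Take $k=1$, $m=2$, and an independent copy $(\s B_1',\s B_2')$ of $(\s B_1,\s B_2)$. The events $\{\s B_1=\s B_1'\}$ and $\{\s B_2=\s B_2'\}$ each have probability $n^{-2}$, but their intersection has probability $n^{-2}(n^2-1)^{-1}>n^{-4}$. The failure of negative association for overlap tables is also noted in \cite[Section~4]{ZW26}, with credit to Choi, Patil and Rinaldo.
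\end{rmk}

\subsection{Smooth-signal regime}

In the two Gaussian models, let $\calE_\ell\triangleq\sum_u\vartheta_{\ell,u}^2$ and $\calE\triangleq\max_\ell\calE_\ell$. The smooth-signal regime of \cite{OJBH26} asks that the templates be \emph{bounded}, $\vartheta_{\ell,u}=O(1)$, and \emph{non-spiky}, $\vartheta_{\ell,u}^2=O(\calE_\ell/k^2)$, uniformly in $\ell$ and $u$. We recover the lower bounds stated there for this regime. For consecutive placements, boundedness alone is enough.

\begin{corollary}[Smooth-signal lower bounds]\label{cor:smooth}
In either Gaussian model with bounded templates, $\TV=o(1)$ in each of the following cases.
\begin{enumerate}
    \item The placements are non-consecutive, the templates are non-spiky, and $\calE=o\big(\min\big(k,\frac{n^2}{m^2k^2}\big)\big)$.
    \item The placements are circular or standard consecutive, and $\calE=o\big(\log\big(1+\frac{n^2}{m^2k^2}\big)\big)$.
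\end{enumerate}
\end{corollary}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We check the hypotheses of Theorem~\ref{thm:tv}. Applying Jensen's inequality to the average in \eqref{eq:Theta}, or keeping just one of its terms, gives respectively
\begin{align}
    W_\ell\le k^2\Theta^\star
    \qquad\text{and}\qquad
    \chi^2_{\ell,u}\le\Theta^\star+\frac{2\log k}{m^2k^2}\le\Theta^\star+\frac1k .
\end{align}
Under \eqref{eq:cond_non}, each $\chi^2_{\ell,u}$ is at most $2/k$, so the row and column sums are at most $2$. Moreover $W_\ell\le\delta n^2/(mk)^2$, and \eqref{eq:tv_non} gives $\TV\le C\sqrt\delta$. Under \eqref{eq:cond_con}, we have $e^{W_\ell}-1\le\delta n^2/(2mk)^2$, and \eqref{eq:tv_con} gives $\TV\le\frac74\sqrt\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:tv}}

\paragraph{Reduction to one block.}
Call a nonempty family $\calF\subset\calB$ \emph{residual} if it consists of all blocks in $\calB$ that are disjoint from some $m-1$ given blocks of $\calB$. Define
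\begin{align}
    G_\ell(\s B,\s B')\triangleq\prod_{(i,j)\in\s B\cap\s B'}\p{1+\chi^2_{\ell,\varphi_{\s B}(i,j)}},
    \qquad
    \Delta_\ell\triangleq\max_{\calF,\s B}\ \E_{\s B'}\pp{G_\ell(\s B,\s B')-1},
\end{align}
where the maximum is over residual families $\calF$ and blocks $\s B\in\calF$, and $\s B'$ is uniform on $\calF$.

\begin{lemma}[One block at a time]\label{lem:hybrid}
For each placement family, $\TV\le\frac12\sum_{\ell=1}^m\sqrt{\Delta_\ell}$.
\end{lemma}

\begin{proof}
Let $\P_\ell$ be the law of $\s X$ when all $m$ blocks are drawn as under $\calH_1$, but only $\s B_1,\dots,\s B_\ell$ receive their templates. Then $\P_0=\P_{\calH_0}$ and $\P_m=\P_{\calH_1}$. By the triangle inequality, it suffices to show that $\dtv(\P_{\ell-1},\P_\ell)\le\frac12\sqrt{\Delta_\ell}$. The blocks have the same distribution in both experiments. By convexity of total variation, we may therefore condition on all the blocks except $\s B_\ell$.

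After this conditioning, $\s B_\ell$ is uniform on a residual family $\calF$. Under $\P_{\ell-1}$ the entries are now independent, with law $\calQ$ outside the revealed blocks. The density of $\P_\ell$ with respect to $\P_{\ell-1}$ is
\begin{align}
    L=\frac1{|\calF|}\sum_{\s B\in\calF}\ \prod_{(i,j)\in\s B}f^{\s B}_{ij}(\s X_{ij}),
    \qquad
    f^{\s B}_{ij}\triangleq\frac{\mathrm d\calP_{\ell,\varphi_{\s B}(i,j)}}{\mathrm d\calQ}.
\end{align}
Let $\s B,\s B'$ be independent and uniform on $\calF$. In the expansion of $L^2$, an entry that lies in only one of the two blocks integrates to one. Hence
\begin{align}
    \E_{\P_{\ell-1}}[L^2]
    &=\E_{\s B,\s B'}\prod_{(i,j)\in\s B\cap\s B'}\int f^{\s B}_{ij}f^{\s B'}_{ij}\,\mathrm d\calQ \nonumber\\
    &\le\E_{\s B,\s B'}\sqrt{G_\ell(\s B,\s B')\,G_\ell(\s B',\s B)}
    \ \le\ \E_{\s B,\s B'}\,G_\ell(\s B,\s B')\ \le\ 1+\Delta_\ell .
\end{align}
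The first inequality is Cauchy--Schwarz in each integral. The second uses $\sqrt{xy}\le(x+y)/2$ and the symmetry between $\s B$ and $\s B'$. The claim follows from $\dtv\le\frac12\sqrt{\chi^2}$.
\end{proof}

\subsubsection{Non-consecutive placements}

Put $p\triangleq\min(1,30k/n)$. We first show that avoiding the other blocks cannot concentrate a block on particular rows and columns.

\begin{lemma}[Inclusion probabilities]\label{lem:spread}
If $\s S\times\s T$ is uniform on a residual family $\calF$, then for all $I,J\subset[n]$,
\begin{align}
    \P(I\subset\s S,\ J\subset\s T)\le3p^{|I|+|J|}.
\end{align}
\end{lemma}

\begin{proof}
We may assume that $p<1$ and that $a\triangleq|I|$ and $b\triangleq|J|$ are at most $k$. For $r\ge k$ we have $(r/k)^k\le\binom rk\le(er/k)^k$, and at most a fraction $(k/r)^a$ of the $k$-subsets of an $r$-set contain $a$ prescribed elements.

Split the $m-1$ given blocks into two groups, each of size at most $m/2$. Since $mk\le n$, at least $n/2$ rows are unused by the first group, and at least $n/2$ columns are unused by the second. Any block on these rows and columns belongs to $\calF$, and $n/2\ge k$. Thus
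\begin{align}\label{eq:F_large}
    |\calF|\ge\p{\frac n{2k}}^{2k}.
\end{align}

Fix a set $T$ of $k$ columns, and let $r$ be the number of rows $i$ for which $\{i\}\times T$ misses the given blocks. Exactly $\binom rk$ members of $\calF$ have column set $T$. There are none if $r<k$. Otherwise, the number of them whose row set contains $I$ is at most
\begin{align}\label{eq:fixed_T}
    \p{\frac kr}^a\binom rk
    \le p^a\pp{1+\p{\frac k{pr}}^k}\binom rk
    \le p^a\pp{\binom rk+\p{\frac ep}^k},
\end{align}
where we used $x^a\le1+x^k$ with $x=k/(pr)$. The number of sets $T\supset J$ is at most $(k/n)^b\binom nk\le p^b(en/k)^k$. Since $4e^2<30$, \eqref{eq:F_large} gives $(en/k)^k(e/p)^k\le|\calF|$. Summing \eqref{eq:fixed_T} over $T\supset J$ and dividing by $|\calF|$, we obtain
\begin{align}\label{eq:bootstrap}
    \P(I\subset\s S,\ J\subset\s T)\le p^a\pp{\P(J\subset\s T)+p^b}.
\end{align}
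The case $J=\emptyset$ reads $\P(I\subset\s S)\le2p^a$. The same argument with rows and columns exchanged gives $\P(J\subset\s T)\le2p^b$. Substituting this into \eqref{eq:bootstrap} proves the lemma.
\end{proof}

Fix $\ell$, a residual family $\calF$ and $\s B\in\calF$, and let $\s B'=\s S\times\s T$ be uniform on $\calF$. Set $w_{ij}\triangleq\chi^2_{\ell,\varphi_{\s B}(i,j)}$ on $\s B$ and $w_{ij}\triangleq0$ elsewhere. The matrix $w$ has row and column sums at most $2$ and total sum $W_\ell$. Expanding the product shows that
\begin{align}
    G_\ell(\s B,\s B')-1=\prod_{i,j}\p{1+w_{ij}\mathbf 1\{i\in\s S\}\mathbf 1\{j\in\s T\}}-1
\end{align}
is a linear combination, with nonnegative coefficients, of indicators $\mathbf 1\{I\subset\s S,\ J\subset\s T\}$. If each row and column were included independently with probability $p$, such an indicator would have mean $p^{|I|+|J|}$. So, with $\xi_i,\eta_j$ independent $\s{Bernoulli}(p)$ variables, Lemma~\ref{lem:spread} gives
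\begin{align}
    \E\pp{G_\ell(\s B,\s B')-1}
    \le3\,\E\Big[\prod_{i,j}(1+w_{ij}\xi_i\eta_j)-1\Big]
    \le3\,\E\Big[\exp\Big(\sum_{i,j}w_{ij}\xi_i\eta_j\Big)-1\Big].
\end{align}
For $t\ge0$ we have $\E e^{t\xi_i}=1+p(e^t-1)\le\exp(pte^t)$. Apply this first to each $\xi_i$, with $t=\sum_jw_{ij}\eta_j\le2$ and $e^t\le8$. Then apply it to each $\eta_j$, with $t=8p\sum_iw_{ij}\le16$. This yields
\begin{align}
    \E\exp\Big(\sum_{i,j}w_{ij}\xi_i\eta_j\Big)
    \le\E\exp\Big(8p\sum_{i,j}w_{ij}\eta_j\Big)
    \le e^{z_\ell},
    \qquad z_\ell\triangleq8e^{16}p^2W_\ell .
\end{align}
If every $z_\ell\le1$, then $\Delta_\ell\le3(e^{z_\ell}-1)\le6z_\ell$, and Lemma~\ref{lem:hybrid} gives $\TV\le2\sum_\ell\sqrt{z_\ell}$. If some $z_\ell>1$, the last inequality is trivial. Since $p\le30k/n$, this proves \eqref{eq:tv_non}.

\subsubsection{Consecutive placements}

The quantity $G_\ell(\s B,\s B')-1$ vanishes when the blocks are disjoint, and it never exceeds $e^{W_\ell}-1$. In both consecutive families, a block meets at most $(2k-1)^2\le4k^2$ blocks. If $k\le n/7$, then $mk\le n$ shows that every residual family satisfies
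\begin{align}
    |\calF|\ge(n-k)^2-4mk^2\ge n^2-6nk\ge n^2/7 .
\end{align}
A uniform $\s B'\in\calF$ therefore meets a fixed block with probability at most $28k^2/n^2\le(7k/n)^2$. If $k>n/7$, the bound $(7k/n)^2$ holds trivially. Hence $\Delta_\ell\le(7k/n)^2(e^{W_\ell}-1)$, and Lemma~\ref{lem:hybrid} gives \eqref{eq:tv_con}. \qed

\subsection{Proof of Corollary~\ref{cor:smooth}}

The divergence $\chi^2_{\ell,u}$ equals $\exp(\vartheta_{\ell,u}^2)-1$ in the mean-shift model and $(1-\vartheta_{\ell,u}^2)^{-1/2}-1$ in the variance-shift model. By boundedness in the first case and $\vartheta_0<1$ in the second, it is $O(\vartheta_{\ell,u}^2)$. Thus $W_\ell=O(\calE)$ uniformly in $\ell$.

In case~1, the row and column sums are $O(\calE/k)=o(1)$, so \eqref{eq:tv_non} applies for large $n$ and gives $\TV=O(mk\sqrt{\calE}/n)=o(1)$. In case~2, put $x=n^2/(mk)^2$. Then $\max_\ell W_\ell\le\varepsilon\log(1+x)$ for some $\varepsilon=o(1)$. Once $\varepsilon\le1$, we have $e^{W_\ell}-1\le(1+x)^\varepsilon-1\le\varepsilon x$, and \eqref{eq:tv_con} gives $\TV\le\frac72\sqrt\varepsilon$. \qed

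\section{Conclusion and Future Directions}

The lower bound of \cite{OJBH26} follows from a second-moment estimate for one block and the triangle inequality. The quantity $\Theta^\star$ serves only to control the total divergence of each template and, for non-consecutive placements, its row and column sums.

Two refinements would be of interest. First, the Cauchy--Schwarz step in Lemma~\ref{lem:hybrid} ignores the signs of a mean template. Keeping them may give stronger bounds for templates whose entries sum to zero. Second, our estimates lose constant factors, and sharp detection boundaries for inhomogeneous templates will probably require truncation as in \cite{BI13}.

\end{document}
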